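\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts,bbm,hyperref}
\usepackage[margin=2.2cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\id}{\mathbbm 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Finite windows and hidden modes]{Finite windows and hidden modes in system identification for quantum Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of the dynamics of a primitive quantum Markov chain, with pure input and memory dimension $D$, can be left undetermined by the stationary state of $n$ consecutive output units. We first show that the window needed to fix the equivalence class has worst case length $D^2+O(D)$, by an example which matches the consequence of the quantum Wielandt inequality. For shorter windows we consider smooth families of chains with constant window state, and count the modes of the Gaussian limit model of their full output. The longest window which can hide $\mu$ modes has length $D^{1+1/\mu}$, up to a factor $O(\log^2D)$, uniformly for large $D$ and $1\le\mu\le D^2/20$. Thus for large $D$ a window of length $D^\alpha$ can hide of the order of $D^2$ modes if $\alpha<1$, while the maximum is exactly $\lfloor 1/(\alpha-1)\rfloor$ if $\alpha>1$ and $1/(\alpha-1)$ is not an integer. The maximal number of hidden real parameters lies between the number of modes and its double. All lower bounds hold already for qubit outputs.
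\end{abstract}

\maketitle

\section{Introduction}

An open quantum system can often be probed only through the field it emits. In practice this field is further reduced to its local correlations. Matrix product state tomography \cite{Cramer,BGCP}, and estimation from time averages of local observables, rely on the state of a bounded number of consecutive output units. This paper is about what such a window can miss.

We work in the setting of Guta and Kiukas \cite{GK}. A memory $\C^D$ interacts with a stream of noise units $\C^k$ prepared in a fixed pure state, so that one time step is an isometry $V:\C^D\to\C^D\otimes\C^k$. The chain is assumed to be primitive, and $\rho_V(n)$ denotes the stationary state of $n$ consecutive output units. By \cite{GK}, the sequence of all $\rho_V(n)$ determines $V$ up to a phase and a unitary change of basis of the memory. Moreover, a long stretch of output is locally approximated, as a statistical model, by a family of coherent states.

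Our first problem comes from \cite[Remark 1]{GK}. It is observed there that a single window of length $2(D^2-d+1)D^2$ determines the equivalence class, where $d$ is the number of linearly independent Kraus operators. Let $n_0(D,k)$ be the shortest length which always suffices. Theorem \ref{th.window} shows how far the bound can be improved: for $D\ge3$ and $k\ge2$,
$$
(D-1)(D-2)<n_0(D,k)\le D^2+2D-3 .
$$
The upper bound combines known results, and the lower bound shows that its leading term is optimal. By contrast, $2D$ consecutive observations determine the law of a stationary classical hidden Markov chain with $D$ states \cite{Gilbert}.

The mechanism behind the lower bound is interference. Suppose that the chain emits clicks, and that each waiting time is a superposition of $D$ and $D-1$. The relative phase becomes visible only when two histories of equal duration contain different numbers of short waiting times. This takes about $D^2$ steps. The example hides just one parameter, out of a number of order $D^2$.

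Our second and main problem is to find how many parameters a window of given length can hide. Consider a smooth family $V_\theta$ along which $\rho_{V_\theta}(n)$ is constant. We measure its size by the number $\mu$ of modes occupied by the Gaussian limit model of the full output. The rank $p$ of its quantum Fisher information satisfies $\mu\le p\le2\mu$. Let $N_\mu(D,k)$ be the largest $n$ for which such a family can have at least $\mu$ modes. Theorem \ref{th.main} gives
\begin{equation}\label{eq.main}
\tfrac16\,D^{1+1/\mu}\;\le\; N_\mu(D,k)\;\le\;576\,D^{1+1/\mu}(\log_2D)^2
\end{equation}
for all $D\ge250$, $k\ge2$ and $1\le\mu\le D^2/20$. For fixed $k$ and large $D$, the maximal number of modes hidden from a window of length $D^\alpha$ is therefore a staircase:
$$
\begin{array}{c|cccccc}
\alpha & (0,1) & \cdots & (\frac54,\frac43) & (\frac43,\frac32) & (\frac32,2) & (2,\infty)\\[2pt] \hline
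\text{hidden modes} & \Theta(D^2) & \cdots & 3 & 2 & 1 & 0
\end{array}
$$
A window of length $D^{1-\epsilon}$ can miss a positive fraction of all parameters. A window of length $D^{1+\epsilon}$ misses at most $2/\epsilon$ of them, for every primitive chain with large enough $D$. Removing the last one can require length about $D^2$.

The upper bound in \eqref{eq.main} is algebraic. Chains with the same window state satisfy the same homogeneous polynomial identities up to degree $n$. Along the family, polynomials of degree at most $n$ in the Kraus operators then span a space of dimension at most $nD^2+1$. On the other hand, we construct inhomogeneous polynomials of degree $\lambda=O(D\log D)$ which act as local coordinates on the family. For fixed $\mu$, their products span a space of dimension of order $D^2(n/\lambda)^{\mu+1}$. Comparing the two dimensions gives the exponent $1+1/\mu$.

Section \ref{sec.chains} fixes the notation and defines the number of modes. Section \ref{sec.window} treats the first problem. Section \ref{sec.intermezzo} is an algebraic intermezzo containing the dimension count. The main results are in section \ref{sec.modes}, and two of the longer arguments are deferred to section \ref{sec.proofs}.

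The closest earlier work concerns the injectivity length, the first $m$ for which the products of $m$ Kraus operators span all matrices. Sanz, P\'erez-Garc\'ia, Wolf and Cirac \cite{SPWC} bounded it by $O(D^4)$ and showed that it can be quadratic, and Shitov \cite{ShW} obtained the bound $D^2+2D-4$. A window with one more unit determines the chain \cite{FNW,CPSV}. A large injectivity length does not by itself obstruct identification, since shorter windows may suffice \cite{SMP}. Our example with waiting times $D$ and $D-1$ adapts Wielandt's extremal matrix \cite{Wielandt}, as does the example of \cite{SPWC}. Polynomial identities were used to constrain the local supports of matrix product states in \cite{NV}, and the multi-mode limit model is developed in \cite{GK2,GKG}. We are not aware of an earlier result on the trade-off between the length of a window and the number of parameters it leaves undetermined.

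\section{Quantum Markov chains}\label{sec.chains}

This section collects known facts about the output state, and then introduces the two ranks by which we measure a family of chains.

\subsection{Output state and primitivity}

Let $\A$ be the algebra of complex $D\times D$ matrices. We write $V|\varphi\rangle=\sum_{i=0}^{k-1}K_i|\varphi\rangle\otimes|i\rangle$, where $\sum_iK_i^*K_i=\id$, and identify $V$ with the tuple $K=(K_i)\in\A^k$. For a word ${\bf i}=(i_1,\dots,i_m)$ we put $K_{\bf i}=K_{i_m}\cdots K_{i_1}$. The span of these products of length $m$ is denoted by $\mathcal S_m$.

The chain is \emph{primitive} if some power of the transition operator $T(X)=\sum_iK_i^*XK_i$ is strictly positive. In that case there is a unique stationary state $\rho_{ss}$, it has full rank, and $T^m(X)\to\Tr[\rho_{ss}X]\id$. The window states are given by
\begin{equation}\label{eq.output}
\langle{\bf i}|\rho_V(n)|{\bf j}\rangle=\Tr[K_{\bf i}\rho_{ss}K_{\bf j}^*],
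\end{equation}
and they are the marginals of a translation invariant state. Two primitive chains are \emph{equivalent} if their window states agree for all $n$.

\begin{theorem}[known results]\label{th.known}\leavevmode
\begin{itemize}
\item[(i)] A chain is primitive if and only if $\mathcal S_m=\A$ for all large $m$ \cite{SPWC}. For $D\ge2$ this equality then holds for all $m\ge D^2+2D-4$ \cite{ShW}.
\item[(ii)] Suppose that the $K_i$ have no common nontrivial invariant subspace and that the chain is not primitive. Then there are a unitary $W$ and a number $\gamma\ne1$ of modulus one with $WK_iW^*=\gamma K_i$ for all $i$ \cite{EH,SPWC}.
\item[(iii)] Primitive chains $V,V'$ are equivalent if and only if $K_i'=cW^*K_iW$ for a unitary $W$ and a phase $c$. If they are inequivalent, then $\Tr[\rho_V(m)\rho_{V'}(m)]\to0$ as $m\to\infty$ \cite[Theorem 2, Lemmas 2 and 3]{GK}.
\end{itemize}
\end{theorem}

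The bound from the preprint \cite{ShW} is used only for the upper bound in Theorem \ref{th.window}.

\subsection{Identifiable parameters and modes}

Tangent vectors at a primitive chain are tuples $A=(A_i)\in\A^k$. Consider the complex subspaces
$$
\mathcal N_V=\{([X,K_i]+cK_i)_i:\ X\in\A,\ c\in\C\},\qquad
\mathcal T_V=\Big\{B\in\A^k:\ \sum_iK_i^*B_i=0\Big\}.
$$
The first is spanned by the directions along the equivalence class. We have
\begin{equation}\label{eq.gauge}
\sum_iK_i^*([X,K_i]+cK_i)=T(X)-X+c\id .
\end{equation}
By primitivity the right side takes every value in $\A$, and it vanishes only if $c=0$ and $X$ is a scalar. Hence $\A^k=\mathcal N_V\oplus\mathcal T_V$ and $\dim\mathcal T_V=(k-1)D^2$.

A \emph{family} will be a continuously differentiable map $\theta\mapsto V_\theta$ from an open subset of a Euclidean space to the primitive isometries with given $D$ and $k$. Fix $\theta_0$ and put $V=V_{\theta_0}$. Let $A_a$ be the partial derivatives of the Kraus tuple at $\theta_0$, let $B_a$ be their components in $\mathcal T_V$, and define
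$$
\Gamma_{ab}=\sum_i\Tr[\rho_{ss}B_{a,i}^*B_{b,i}].
$$
The quantum Fisher information per output unit is $4\,{\rm Re}\,\Gamma$. The output of length $t$ at $\theta_0+u/\sqrt t$ converges, as a model, to the coherent states with displacement $\sum_au_aB_a$ in the Fock space over $\mathcal T_V$. See \cite{GK} for one parameter and \cite{GKG} for several. These facts motivate the next definition, but they are not needed in the proofs.

\begin{definition}
The family has $p$ \emph{identifiable parameters} and $\mu$ \emph{modes} at $\theta_0$ if the real span of the $B_a$ has dimension $p$ and their complex span has dimension $\mu$.
\end{definition}

Thus $p$ is the rank of ${\rm Re}\,\Gamma$ and $\mu$ is the rank of $\Gamma$. Equivalently, $\mu$ is the dimension of the complex span of the $A_a$ modulo $\mathcal N_V$. We always have $\mu\le p\le2\mu$, and $p=\mu$ if $\Gamma$ is real.

\section{The window which determines the equivalence class}\label{sec.window}

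In this section we solve the first problem of the introduction. The lemmas are stated in the generality needed later.

\begin{definition}
Let $n_0(D,k)$ be the least $n$ with the following property: any two primitive chains with noise dimension $k$, memory dimensions at most $D$, and equal window states of length $n$ are equivalent.
\end{definition}

Let $\mathcal P$ be the algebra of complex polynomials in noncommuting variables $x_0,\dots,x_{k-1}$. We call $f\in\mathcal P$ an \emph{identity} of the tuple $K$ if $f(K)=0$. The support of a window state records the homogeneous identities.

\begin{lemma}\label{lem.support}
For primitive chains $V,V'$, we have $\supp\rho_{V'}(n)\subset\supp\rho_V(n)$ if and only if every homogeneous identity of $K$ of degree at most $n$ is an identity of $K'$.
\end{lemma}

\begin{proof}
Let $f=\sum_{\bf i}f_{\bf i}\,x_{i_n}\cdots x_{i_1}$ and $|\bar f\rangle=\sum_{\bf i}\overline{f_{\bf i}}\,|{\bf i}\rangle$. By \eqref{eq.output},
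$$
\langle\bar f|\rho_V(n)|\bar f\rangle=\Tr[f(K)\rho_{ss}f(K)^*].
$$
Since $\rho_{ss}>0$, the vector $|\bar f\rangle$ lies in the kernel of $\rho_V(n)$ exactly when $f(K)=0$. This proves the equivalence for identities of degree $n$.

Suppose now that the identities of degree $n$ pass to $K'$, and let $f$ be a homogeneous identity of $K$ of degree $m<n$. Then $K'_{\bf j}f(K')=0$ for every word ${\bf j}$ of length $n-m$. Multiplying on the left by $K_{\bf j}'^*$ and summing over ${\bf j}$ gives $f(K')=0$.
\end{proof}

In all our examples $K_i=0$ for $i\ge2$, and primitivity is checked as follows. We denote the basis of the memory by $|1\rangle,\dots,|D\rangle$.

\begin{lemma}\label{lem.primitive}
Suppose that $K_0|1\rangle=0$ and that $K_0|j\rangle=c_j|j-1\rangle$ with $c_j\ne0$ for $2\le j\le D$. If $\Tr[K_0^{D-1}K_1]$ and $\Tr[K_0^{D-2}K_1]$ are both nonzero, then the chain is primitive.
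\end{lemma}

\begin{proof}
The nontrivial invariant subspaces of $K_0$ are the spans of $|1\rangle,\dots,|j\rangle$ with $1\le j<D$. The first trace is a multiple of $\langle D|K_1|1\rangle$, so none of these subspaces is invariant under $K_1$. If $WK_iW^*=\gamma K_i$ for all $i$, the two traces give $\gamma^D=\gamma^{D-1}=1$, hence $\gamma=1$. Now apply Theorem \ref{th.known}(ii).
\end{proof}

Our first example is a coherent renewal process, of the kind used in \cite{EG}. Fix integers $\mu\ge1$ and $b\ge3$ with $b^\mu\le D$, and choose the waiting times
$$
L_0=D,\qquad L_a=D-b^{a-1}\quad(1\le a\le\mu).
$$
This is the familiar construction of a set whose short sums are all distinct. Indeed, let $\nu_0,\dots,\nu_\mu$ be nonnegative integers with sum $\nu\le b-1$. Then
$$
\sum_{a=0}^\mu\nu_aL_a=\nu D-\sum_{a=1}^\mu\nu_ab^{a-1},
$$
and the subtracted term lies between $0$ and $b^\mu-1<D$. The total therefore determines $\nu$, then the digits $\nu_1,\dots,\nu_\mu$ in base $b$, and finally $\nu_0$. In other words,
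\begin{equation}\label{eq.sidon}
\text{a sum of at most $b-1$ waiting times determines the multiplicity of each of them.}
\end{equation}

For a unit vector $z=(z_0,\dots,z_\mu)$ with nonzero complex entries, the \emph{renewal chain} $V_z$ is defined by
\begin{equation}\label{eq.renewal}
K_0=\sum_{j=2}^D|j-1\rangle\langle j|,\qquad K_1=|\xi\rangle\langle1|,\qquad|\xi\rangle=\sum_{a=0}^\mu z_a|L_a\rangle .
\end{equation}
The memory counts down to $1$, emits a click, and is reset to $|\xi\rangle$. Write $\xi(t)=\langle t|\xi\rangle$, with $\xi(t)=0$ for $t>D$. Then
\begin{equation}\label{eq.trace}
\Tr[K_0^{t-1}K_1]=\langle1|K_0^{t-1}|\xi\rangle=\xi(t),\qquad t\ge1 .
\end{equation}
Since $\xi(D)=z_0$ and $\xi(D-1)=z_1$, Lemma \ref{lem.primitive} shows that $V_z$ is primitive.

\begin{lemma}\label{lem.renewal}
Let $n\le(b-2)(D-b^{\mu-1})$. Then $\rho_{V_z}(n)$ depends only on $|z_0|,\dots,|z_\mu|$, and its support does not depend on $z$.
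\end{lemma}

\begin{proof}
Put $\bar L=\sum_a|z_a|^2L_a$ and
$$
\rho=\bar L^{-1}\sum_{t=0}^{D-1}K_0^t|\xi\rangle\langle\xi|K_0^{*t}.
$$
This matrix has trace one, and $\langle1|\rho|1\rangle=\bar L^{-1}$. Hence
$$
K_1\rho K_1^*=\bar L^{-1}|\xi\rangle\langle\xi|=\rho-K_0\rho K_0^*,
$$
so that $\rho=\rho_{ss}$. By \eqref{eq.output},
\begin{equation}\label{eq.mixture}
\rho_{V_z}(n)=\bar L^{-1}\sum_{s=1}^D\sum_{t=0}^{D-1}|\psi_{s,t}\rangle\langle\psi_{s,t}|,\qquad
\langle{\bf i}|\psi_{s,t}\rangle=\langle1|K_0^{s-1}K_{\bf i}K_0^t|\xi\rangle .
\end{equation}

Let ${\bf i}$ be a binary word of length $n$ with $c$ ones. By \eqref{eq.trace},
$$
\langle{\bf i}|\psi_{s,t}\rangle=\xi(g_0)\xi(g_1)\cdots\xi(g_c),\qquad g_0+\dots+g_c=n+s+t,
$$
where the numbers $g_j-1$ are the lengths of the successive, possibly empty, runs of $K_0$. The amplitude is nonzero exactly when every $g_j$ is one of the $L_a$, and this condition does not involve $z$.

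Suppose that it holds. The inner gaps $g_1,\dots,g_{c-1}$ are the distances between successive ones in ${\bf i}$. Therefore $(c-1)L_\mu\le n-1<(b-2)L_\mu$, which gives $c+1\le b-1$. By \eqref{eq.sidon}, the amplitude is a monomial in $z$ which depends only on $n+s+t$.

Each $|\psi_{s,t}\rangle$ is thus a monomial in $z$ times a vector independent of $z$. Both claims follow from \eqref{eq.mixture}.
\end{proof}

We can now locate $n_0(D,k)$.

\begin{theorem}\label{th.window}
For $D\ge3$ and $k\ge2$,
$$
(D-1)(D-2)<n_0(D,k)\le D^2+2D-3 .
$$
\end{theorem}

\begin{proof}
Take $\mu=1$ and $b=D$, with $z=(1,1)/\sqrt2$ and $z'=(1,e^{i\pi/D})/\sqrt2$. By Lemma \ref{lem.renewal}, the two chains have equal window states up to length $(D-1)(D-2)$. If they were equivalent, Theorem \ref{th.known}(iii) and \eqref{eq.trace} would give a phase $c$ with $c^D=1$ and $c^{D-1}=e^{i\pi/D}$. Raising the second equation to the power $D$ gives $1=-1$, a contradiction.

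The upper bound is the usual uniqueness argument for parent Hamiltonians \cite{FNW,CPSV}, which we include in our notation. Let $n=D^2+2D-3$ and $\rho_V(n)=\rho_{V'}(n)$, and let $\A$ be the matrix algebra of $V$. By Theorem \ref{th.known}(i), $\mathcal S_m=\A$ for $m\ge n-1$; this is trivial if the memory is one-dimensional. By Lemma \ref{lem.support}, for $m=n-1$ and $m=n$ there is a linear map $\phi_m$ on $\A$ with $\phi_m(K_{\bf i})=K'_{\bf i}$ for all words of length $m$.

Suppose that $\phi_{m-1}$ and $\phi_m$ exist for some $m\ge n$. For all $Y\in\A$ they satisfy
$$
\phi_m(K_jY)=K_j'\phi_{m-1}(Y),\qquad\phi_m(YK_j)=\phi_{m-1}(Y)K'_j .
$$
Define $\phi_{m+1}(X)=\sum_i\phi_m(XK_i^*)K_i'$. Then
$$
\phi_{m+1}(K_jY)=K'_j\sum_i\phi_{m-1}(YK_i^*)K'_i=K'_j\sum_i\phi_m(YK_i^*K_i)=K_j'\phi_m(Y),
$$
so $\phi_{m+1}$ also maps each $K_{\bf i}$ to $K'_{\bf i}$. By induction every homogeneous identity of $K$ is one of $K'$. Hence $\supp\rho_{V'}(m)\subset\supp\rho_V(m)$ for all $m$.

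Let $\Lambda_i$ be the eigenvalues of $\rho_{ss}$. The Gram matrix computation in the proof of \cite[Lemma 3]{GK} shows that the nonzero eigenvalues of $\rho_V(m)$ converge to the products $\Lambda_i\Lambda_j$. Consequently
$$
\liminf_{m\to\infty}\Tr[\rho_V(m)\rho_{V'}(m)]\ge\min_i\Lambda_i^2>0,
$$
and the chains are equivalent by Theorem \ref{th.known}(iii).
\end{proof}

\section{Intermezzo on polynomial identities in families of matrices}\label{sec.intermezzo}

This section is independent of the Markov setting. Its purpose is to show that a family of matrix tuples with many parameters cannot keep its homogeneous identities up to a high degree. Throughout, $D\ge2$.

\subsection{The length of the matrix algebra}

A tuple $K\in\A^k$ is \emph{generating} if $f\mapsto f(K)$ maps $\mathcal P$ onto $\A$. Let $\ell(D)$ be the least integer such that, for every $k$ and every generating tuple, the polynomials of degree at most $\ell(D)$ already map onto $\A$. These polynomials need not be homogeneous, which is why $\ell(D)$ is much smaller than the worst case injectivity length. Shitov \cite[Theorem 3]{ShL} proved that
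\begin{equation}\label{eq.length}
\ell(D)\le2D\log_2D+4D-4 .
\end{equation}
Paz \cite{Paz} conjectured that $\ell(D)\le 2D-2$, and a linear bound has recently been announced in \cite{Linear}. We only rely on \eqref{eq.length}, but we express the estimates through
$$
\lambda:=2\ell(D)+1,
$$
so that any improvement can be inserted.

\subsection{Local coordinates and a dimension count}

\begin{definition}
Let $s\mapsto K(s)\in\A^k$ be continuously differentiable near $0\in\R^q$, and put $K=K(0)$. We call this map \emph{regular} if $K$ is generating and no nontrivial complex linear combination of $\partial_1K(0),\dots,\partial_qK(0)$ has the form $([X,K_i])_i$.
\end{definition}

The key observation is that the coordinates $s_a$ can be read off, to first order, by polynomials whose degree is independent of $q$ and $k$.

\begin{lemma}\label{lem.coordinates}
Let $s\mapsto K(s)$ be regular. For every $a\in\{1,\dots,q\}$ and $X\in\A$ there is a polynomial $f_{a,X}\in\mathcal P$ of degree at most $\lambda$ such that
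$$
f_{a,X}(K(s))=s_aX+o(|s|)\qquad\text{as }s\to0 .
$$
\end{lemma}

The proof is in section \ref{sec.proof.coordinates}. Products of these polynomials realise all Taylor coefficients up to a given order, as in the classical lower bound for a Hilbert function by jets at a smooth point.

\begin{lemma}\label{lem.count}
Let $s\mapsto K(s)$ be regular. Suppose that every homogeneous identity of $K(0)$ of degree at most $n$ is an identity of $K(s)$ for all $s$. Then
$$
\binom{h+q}{q}\le h\lambda\qquad\text{for every integer $h$ with }1\le h\le n/\lambda .
$$
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the complex vector space of germs at $0$ of the functions $s\mapsto f(K(s))$ with $\deg f\le h\lambda$. We estimate its dimension in two ways.

If $f$ is homogeneous of a given degree $m\le h\lambda\le n$, the hypothesis says that its germ is determined by the matrix $f(K(0))$. Each positive degree therefore contributes at most $D^2$ dimensions, and the constants contribute one:
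$$
\dim\mathcal W\le1+h\lambda D^2 .
$$

Now let $\beta$ be a multi-index with $1\le|\beta|\le h$, and write $s^\beta=s_{a_1}\cdots s_{a_{|\beta|}}$. For $X\in\A$, the product
$$
f_{a_1,X}\,f_{a_2,\id}\cdots f_{a_{|\beta|},\id}
$$
has degree at most $h\lambda$, and its germ is $s^\beta X+o(|s|^{|\beta|})$. For $\beta=0$, a germ of this form comes from a polynomial of degree at most $\ell(D)$ whose value at $K(0)$ is $X$.

Let $X$ run through a basis of $\A$, and $\beta$ through all multi-indices with $|\beta|\le h$. The resulting germs are linearly independent. Indeed, take a nontrivial combination, and let $d$ be the least $|\beta|$ occurring in it. The combination equals $Q(s)+o(|s|^d)$, where $Q$ is a nonzero homogeneous matrix polynomial of degree $d$. Since $Q$ is nonzero at some real point, the germ does not vanish along the ray through that point. Hence
$$
\dim\mathcal W\ge D^2\binom{h+q}{q}.
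$$
Together the two estimates give $\binom{h+q}q\le h\lambda+D^{-2}$, and the left side is an integer.
\end{proof}

\section{Hidden modes of quantum Markov chains}\label{sec.modes}

We now turn to the second problem. The dimensions $D,k\ge2$ are sometimes suppressed from the notation.

\begin{definition}
A family $V_\theta$ is \emph{$n$-hidden} if $\rho_{V_\theta}(n)$ does not depend on $\theta$. Let $M(n)$ and $P(n)$ be, respectively, the largest number of modes and the largest number of identifiable parameters that an $n$-hidden family can have at a point. For $\mu\ge1$ let
$$
N_\mu(D,k)=\sup\{n:\ M(n)\ge\mu\},
$$
with the value $0$ if there is no such $n$.
\end{definition}

An $n$-hidden family is also hidden from all shorter windows. No measurement on any number of independent copies of the window gives information about $\theta$, although the Fisher information of one long output grows linearly in every identifiable direction.

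\subsection{Two hidden families}

The first family consists of the renewal chains \eqref{eq.renewal}. It hides few modes for a long time.

\begin{lemma}\label{lem.rank}
Fix a unit vector $z$ with positive entries.
\begin{itemize}
\item[(i)] The family of renewal chains with amplitudes $(z_0,e^{i\theta_1}z_1,\dots,e^{i\theta_\mu}z_\mu)$ has $\mu$ modes at $\theta=0$, and its matrix $\Gamma$ is real there.
\item[(ii)] The family of all renewal chains with positive zeroth amplitude has $2\mu$ identifiable parameters at $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Any complex combination of tangent vectors has the form $A=(0,|\eta\rangle\langle1|,0,\dots,0)$. The derivative of the polynomial $\Tr[K_0^{t-1}K_1]$ in the direction $A$ is $\eta(t)$. Its derivative in the direction $([X,K_i]+cK_i)_i$ is $ct\,\xi(t)$, because it is invariant under conjugation and homogeneous of degree $t$. Thus $A\in\mathcal N_V$ implies that, for some $c\in\C$,
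\begin{equation}\label{eq.eta}
\eta(t)=ct\,\xi(t)\qquad\text{for all }t .
\end{equation}

In case (i), every complex combination has $\eta(D)=0$. So \eqref{eq.eta} forces $c=0$ and $\eta=0$, and there are $\mu$ modes. At $\theta=0$ the matrices $K_i$ and $\rho_{ss}$ are real, while the tangent vectors are purely imaginary. Both $\mathcal N_V$ and $\mathcal T_V$ are invariant under entrywise conjugation. Hence the $B_a$ are purely imaginary and $\Gamma$ is real.

In case (ii), the family has $2\mu$ real parameters. A real tangent vector has $\eta(D)\in\R$ and ${\rm Re}\langle\xi|\eta\rangle=0$. Under \eqref{eq.eta} these conditions give ${\rm Im}\,c=0$ and ${\rm Re}\,c=0$ respectively, so again $\eta=0$.
\end{proof}

The second family hides many modes for a short time. At each click it applies an unknown unitary to a large part of the memory, and then it waits so long that no window contains two clicks.

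\begin{lemma}\label{lem.delay}
If $2\le n\le D-2$, then $M(n)\ge\frac14(D-n)^2-3D$.
\end{lemma}

The construction is given in section \ref{sec.proof.delay}.

\subsection{Main results}

The next theorem shows that these two families are optimal up to logarithmic factors in the window length.

\begin{theorem}\label{th.main}
Let $D,k\ge2$ and $\mu\ge1$, and put $\lambda=2\ell(D)+1$.
\begin{itemize}
\item[1.] Suppose that a family of primitive chains has at least $\mu$ modes at $\theta_0$, and that
\begin{equation}\label{eq.supp}
\supp\rho_{V_\theta}(n)\subset\supp\rho_{V_{\theta_0}}(n)\qquad\text{for all }\theta .
\end{equation}
Then $n<(\mu+1)\lambda^{1+1/\mu}$. In particular $N_\mu(D,k)<(\mu+1)\lambda^{1+1/\mu}$.
\item[2.] If $b=\lfloor D^{1/\mu}\rfloor$ is at least $3$, then $N_\mu(D,k)\ge(b-2)(D-b^{\mu-1})$.
\item[3.] If $D\ge250$ and $\mu\le D^2/20$, then
$$
\tfrac16\,D^{1+1/\mu}\le N_\mu(D,k)\le576\,D^{1+1/\mu}(\log_2D)^2 .
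$$
\end{itemize}
\end{theorem}

\begin{proof}
1. Choose coordinate directions $e_1,\dots,e_\mu$ whose tangent vectors $A_1,\dots,A_\mu$ are complex linearly independent modulo $\mathcal N_V$. Rescaling a tuple does not affect its homogeneous identities, so we may add one parameter and consider
$$
K(s)=(1+s_0)\,K_{\theta_0+s_1e_1+\dots+s_\mu e_\mu},\qquad s\text{ near }0\in\R^{\mu+1}.
$$
We check that this map is regular. The tuple $K(0)$ is generating by Theorem \ref{th.known}(i). Suppose that
$$
\beta_0K_i+\sum_{a=1}^\mu\beta_aA_{a,i}=[X,K_i]\qquad\text{for all }i .
$$
Then $\sum_{a\ge1}\beta_aA_a\in\mathcal N_V$, so $\beta_1=\dots=\beta_\mu=0$. By \eqref{eq.gauge} we get $\beta_0\id=T(X)-X$, and taking the expectation in $\rho_{ss}$ gives $\beta_0=0$.

By \eqref{eq.supp} and Lemma \ref{lem.support}, we can apply Lemma \ref{lem.count} with $q=\mu+1$. Let $h=\lfloor n/\lambda\rfloor$. If $h=0$ there is nothing to prove. Otherwise
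$$
\frac{(h+1)^{\mu+1}}{(\mu+1)!}\le\binom{h+\mu+1}{\mu+1}\le h\lambda .
$$
Since $(\mu+1)!\le(\mu+1)^\mu$, this gives $h+1<(\mu+1)\lambda^{1/\mu}$. The claim follows from $n<(h+1)\lambda$.

2. This follows from Lemma \ref{lem.renewal} and Lemma \ref{lem.rank}(i).

3. We start with the lower bound. If $b\ge3$, part 2 gives
$$
N_\mu\ge(b-2)\Big(1-\frac1b\Big)D\ge\frac{b+1}6\,D\ge\frac16D^{1+1/\mu}.
$$
If $b\le2$, then $D^{1/\mu}<3$, and it suffices to show that $N_\mu\ge D/2$. Lemma \ref{lem.delay} with $n=\lceil D/2\rceil$ gives
$$
M(n)\ge\frac{(D-1)^2}{16}-3D\ge\frac{D^2}{20}\ge\mu,
$$
where the second inequality uses $D\ge250$.

For the upper bound put $x=\log_2D$, so that $\lambda\le6Dx$ by \eqref{eq.length}. The function $t\mapsto tx^{1/t}$ is convex on $[1,x]$, and it is at most $2x$ at both endpoints. For $\mu\le x$, part 1 therefore gives
$$
N_\mu\le2\mu\cdot36\,x^{1+1/\mu}D^{1+1/\mu}\le144\,x^2D^{1+1/\mu}.
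$$
For $\mu>x$ we use $N_\mu\le N_{\lfloor x\rfloor}$ and $D^{1/\lfloor x\rfloor}\le4$ to obtain $N_\mu\le576\,x^2D$.
\end{proof}

\begin{remark}
For fixed $\mu$, part 2 reads $N_\mu\ge(1-o(1))D^{1+1/\mu}$, and the logarithm in part 1 comes only from \eqref{eq.length}. With the bound $\ell(D)=O(D)$ announced in \cite{Linear}, the theorem gives $N_\mu(D,k)=\Theta(D^{1+1/\mu})$ for every fixed $\mu$.
\end{remark}

On the scale of powers of $D$ the logarithm plays no role, and we obtain the staircase.

\begin{corollary}\label{cor.staircase}
Fix $\alpha>0$ and let $n=\lfloor D^\alpha\rfloor$.
\begin{itemize}
\item[(i)] If $\alpha<1$, then $(\frac14-o(1))D^2\le M(n)\le(k-1)D^2$ as $D\to\infty$.
\item[(ii)] Suppose that $\alpha>1$ and that $1/(\alpha-1)$ is not an integer, and put $m=\lfloor1/(\alpha-1)\rfloor$. There is a $D_0$, depending only on $\alpha$, such that for all $D\ge D_0$ and $k\ge2$,
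$$
M(n)=m,\qquad m\le P(n)\le2m .
$$
At points where $\Gamma$ is real, the largest number of identifiable parameters of an $n$-hidden family is exactly $m$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Lemma \ref{lem.delay} and $\dim\mathcal T_V=(k-1)D^2$.

In part (ii) we have $\alpha>1+1/(m+1)$. Part 1 of Theorem \ref{th.main} and \eqref{eq.length} give $M(n)\le m$ for large $D$. If $m\ge1$, we also have $\alpha<1+1/m$, and part 2 gives $M(n)\ge m$ for large $D$. The remaining claims follow from $\mu\le p\le2\mu$, the equality $p=\mu$ for real $\Gamma$, and Lemma \ref{lem.rank}(i).
\end{proof}

\subsection{Windows with a common support}

The upper bound used only the support condition \eqref{eq.supp}. This condition says that the output of each $V_\theta$ is a zero energy state of the range $n$ parent Hamiltonian of $V_{\theta_0}$, whose interaction is the projection onto $\ker\rho_{V_{\theta_0}}(n)$ \cite{FNW,CPSV}. For this problem the number of real parameters can be found exactly.

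\begin{corollary}\label{cor.parent}
Let $\alpha$, $n$ and $m$ be as in Corollary \ref{cor.staircase}(ii). For all sufficiently large $D$ and all $k\ge2$, the largest number of identifiable parameters at $\theta_0$ of a family of primitive chains satisfying \eqref{eq.supp} is $2m$.
\end{corollary}

\begin{proof}
By part 1 of Theorem \ref{th.main} there are at most $m$ modes, hence at most $2m$ identifiable parameters. For $m\ge1$, take the family of Lemma \ref{lem.rank}(ii) with $\mu=m$ and $b=\lfloor D^{1/m}\rfloor$. It has $2m$ identifiable parameters, and for large $D$ it satisfies \eqref{eq.supp} by Lemma \ref{lem.renewal}.
\end{proof}

In particular, the factor two in our bound on $P(n)$ cannot be removed by an argument which uses supports alone.

\section{Proofs}\label{sec.proofs}

It remains to construct the local coordinates of section \ref{sec.intermezzo} and the second hidden family.

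\subsection{Proof of Lemma \ref{lem.coordinates}}\label{sec.proof.coordinates}

For $f\in\mathcal P$, let $\delta_a(f)$ be the partial derivative of $f(K(s))$ with respect to $s_a$ at $0$. Then
$$
f(K(s))=f(K)+\sum_{a=1}^qs_a\delta_a(f)+o(|s|),\qquad
\delta_a(fg)=\delta_a(f)g(K)+f(K)\delta_a(g).
$$
Let $\mathcal J\subset\mathcal P$ be the ideal of all identities of $K$, homogeneous or not, and put
$$
\delta=(\delta_1,\dots,\delta_q):\ \mathcal J\to\A\otimes\C^q .
$$
We have to show that the elements of $\mathcal J$ of degree at most $\lambda$ are mapped onto $\A\otimes\C^q$. We first prove surjectivity without the degree bound.

For $f\in\mathcal J$ and $g_1,g_2\in\mathcal P$, the product rule gives
\begin{equation}\label{eq.bimodule}
\delta_a(g_1fg_2)=g_1(K)\,\delta_a(f)\,g_2(K).
\end{equation}
As $K$ is generating, $\delta(\mathcal J)$ is invariant under left and right multiplication by $\A$. The maps $Y\mapsto Z_1YZ_2$ span all linear maps on $\A$. It follows that $\delta(\mathcal J)=\A\otimes E$ for a subspace $E\subset\C^q$.

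Suppose that $E\ne\C^q$. Then some nontrivial combination $\sum_a\beta_a\delta_a$ vanishes on $\mathcal J$, and so it induces a derivation of $\mathcal P/\mathcal J\cong\A$. Every derivation of a full matrix algebra has the form $[X,\cdot\,]$. Evaluating on the variables $x_i$ gives
$$
\sum_a\beta_a\,\partial_aK_i(0)=[X,K_i]\qquad\text{for all }i,
$$
which contradicts regularity. Hence $\delta(\mathcal J)=\A\otimes\C^q$.

To control the degree we use the Schreier generators of $\mathcal J$, cf.\ \cite{Lewin}. By the definition of $\ell(D)$, there is a linear map $\sigma$ from $\A$ to the polynomials of degree at most $\ell(D)$ such that $\sigma(Y)(K)=Y$ and $\sigma(\id)=1$. The polynomials
$$
r_{i,Y}=x_i\,\sigma(Y)-\sigma(K_iY)
$$
belong to $\mathcal J$ and have degree at most $\ell(D)+1$. For every monomial $w$,
$$
x_iw-\sigma(K_iw(K))=x_i\big(w-\sigma(w(K))\big)+r_{i,w(K)} .
$$
By induction on the length, starting from $w=1$, each $w-\sigma(w(K))$ lies in the left ideal generated by the $r_{i,Y}$. By linearity, every $f\in\mathcal J$ can be written as a finite sum $f=\sum_jg_jr_j$, where $g_j\in\mathcal P$ and each $r_j$ is one of these generators.

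Now put $\tilde f=\sum_j\sigma(g_j(K))\,r_j$. This is an element of $\mathcal J$ of degree at most $2\ell(D)+1=\lambda$, and $\delta(\tilde f)=\delta(f)$ by \eqref{eq.bimodule}. \qed

\subsection{Proof of Lemma \ref{lem.delay}}\label{sec.proof.delay}

We may assume that the claimed bound is positive. Let $r=\lfloor(D-n)/2\rfloor+1$, so that
$$
r\ge2,\qquad r>\frac{D-n}2,\qquad D-2r\ge n-2\ge0 .
$$
Let $\mathcal H_-$ be the span of $|1\rangle,\dots,|r\rangle$, and let $\mathcal H_+$ be the span of $|D-r+1\rangle,\dots,|D\rangle$. Take $K_0$ as in Lemma \ref{lem.primitive}, with $c_j=1/\sqrt2$ for $2\le j\le r$ and $c_j=1$ for $j>r$. The diagonal matrix $\Sigma=(\id-K_0^*K_0)^{1/2}$ has support $\mathcal H_-$. For each unitary $U:\mathcal H_-\to\mathcal H_+$ we obtain an isometry $V_U$ by setting
$$
K_1=U\Sigma .
$$

Let $\mathcal O$ be the open set of those $U$ for which both traces in Lemma \ref{lem.primitive} are nonzero. The first trace is a positive multiple of $\langle D|U|1\rangle$. The second is a combination of $\langle D-1|U|1\rangle$ and $\langle D|U|2\rangle$ with positive coefficients. Both are positive if
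$$
U|1\rangle=\frac{|D\rangle+|D-1\rangle}{\sqrt2},\qquad U|2\rangle=\frac{|D\rangle-|D-1\rangle}{\sqrt2}.
$$
Thus $\mathcal O$ is a nonempty manifold of real dimension $r^2$ which consists of primitive chains. On $\mathcal O$ the stationary state is a smooth function of $U$, since it belongs to a simple eigenvalue.

Next we count the parameters of the window state. For $0\le t\le D-2r$, the range of $K_0^tK_1$ is orthogonal to $\mathcal H_-$, so $K_1K_0^tK_1=0$. Hence $K_{\bf i}=0$ for every word of length $n$ with at least two ones. The state $\rho=\rho_{V_U}(n)$ is therefore supported on the span of the zero word $|\Omega\rangle$ and the words $|{\bf e}_j\rangle$ with a single one at position $j$. If $a_j$ denotes $|0\rangle\langle1|$ acting on unit $j$, this implies
$$
\langle{\bf e}_j|\rho|\Omega\rangle=\Tr[\rho\,a_j],\qquad
\langle{\bf e}_j|\rho|{\bf e}_l\rangle=\Tr[\rho\,a_l^*a_j].
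$$
By translation invariance, the first number is independent of $j$ and the second depends only on $j-l$. As $\rho$ is selfadjoint with trace one, it is determined by $2n+1$ smooth real functions of $U$.

Choose a point of $\mathcal O$ where the differential of these functions has maximal rank. By the constant rank theorem, their level set near this point is a manifold of dimension at least $r^2-2n-1$. It is an $n$-hidden family.

Finally we count its modes. Its tangent vectors have the form $(0,iUH\Sigma,0,\dots,0)$ with $H$ selfadjoint on $\mathcal H_-$. Selfadjoint matrices which are independent over $\R$ are independent over $\C$. The complex span of the tangent vectors thus has dimension at least $r^2-2n-1$.

An element of this span which lies in $\mathcal N_V$ comes from a pair $(X,c)$ with $[X,K_0]+cK_0=0$. The matrix $K_0$ is similar to a single Jordan block, so its commutant has dimension $D$. Such pairs therefore form a space of dimension at most $D+1$, which contains the pair $(\id,0)$ giving the zero tuple. So the intersection with $\mathcal N_V$ has dimension at most $D$, and the number of modes is at least
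$$
r^2-2n-1-D\ge\tfrac14(D-n)^2-3D .
$$
\qed

\section{Conclusions}

For primitive chains with pure input, the window of length $O(D^4)$ in \cite{GK} can be shortened to $D^2+O(D)$, and in the worst case no further. This quadratic length is needed for very few parameters. Hiding $\mu$ modes is possible up to length about $D^{1+1/\mu}$ and no longer. For every fixed $\mu$, coherent renewal chains with qubit output attain this exponent.

Two questions remain open. We have found the exact number of hidden modes for windows of length $D^\alpha$ with $\alpha>1$, away from the critical exponents, but the number $P(n)$ of hidden real parameters only within a factor of two. In the renewal chains all the parameters we hide are phases, and we expect that $P(n)=M(n)$ in this regime. By Corollary \ref{cor.parent}, a proof would have to use more than the support of the window state. The second question is whether $N_\mu(D,k)/D^{1+1/\mu}$ converges for fixed $\mu\ge2$, and whether renewal chains with well chosen waiting times also attain the best constant.

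\end{document}
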